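\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\eve}{\mathsf{E}}
\newcommand{\Kca}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{remark}{\par\noindent\textbf{Remark:}}{\par}

\title{Group Secrecy in Non-coherent Networks:\\ A Kakeya-Type Converse and a\\ Single-Slot Nonlinear Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice broadcasts $n$ packets of length $\ell$ over $\Fq$ through a non-coherent linear network to $m\ge2$ terminals and a passive eavesdropper, Eve. The trusted nodes may discuss in public and want a common secret key.

We bound the key capacity for any number of terminals and any strength of Eve, allowing arbitrary nonlinear and interactive protocols. For large fields and to leading order in $\ell$, our bounds are within a factor $3/2$ of each other. They coincide under a tiling condition, which holds for instance when every terminal receives $b$ packets and $b$ or $n-b$ divides $n$. The lower bound is attained in a single time-slot by a nonlinear scheme. In contrast, when all terminals receive equally many packets and Eve receives at least as many, the large-field rate of linear single-slot protocols tends to zero as the group grows.
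\end{abstract}

\section{Introduction}

Secure network coding \cite{CY} protects a multicast against an eavesdropper who sees fewer packets than the receivers. Public discussion can provide secrecy even against a stronger eavesdropper \cite{Ma,AC}, and Csisz\'ar and Narayan \cite{CN} developed this theory for groups connected by a broadcast channel. Jafari Siavoshani and Fragouli \cite{JF} posed the group key problem for randomized network coding. In their model Alice injects $n$ packets per time-slot, terminal $i$ receives $n_i$ random linear combinations of them, and Eve receives $n_\eve$. They found the large-field capacity for one receiving terminal. For groups they gave a linear subspace scheme and an upper bound, whose leading term in the packet length is
\begin{equation}\label{eq:pair}
\min_i\,\min[n_i,\,n-n_\eve]\;\ell\log q .
\end{equation}
The two bounds differ already for two receiving terminals.

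The bound \eqref{eq:pair} examines one terminal at a time. Such a bound is tight for erasure broadcast channels \cite{JMFD}. Capacities are also known for some finite linear sources in which Eve's matrix is known to the terminals \cite{VCKZ}, so that the discussion can be aligned with her observation. In the model of \cite{JF} her matrix is unknown. We are not aware of a published converse for that model which improves on the pairwise bound.

Our contributions are the following. Rates are measured in units of $\ell\log q$, for large $q$ and to leading order in $\ell$.
\begin{itemize}
\item We prove an upper bound that involves several terminals at once and holds for all protocols (Theorem~\ref{thm:upper}). It can be $n$ times smaller than \eqref{eq:pair}.
\item We give a scheme that uses the network only once (Theorem~\ref{thm:scheme}). It always reaches at least $2/3$ of the upper bound. It meets the bound for \emph{tiled} networks (Definition~\ref{def:tiled}), whatever $m$ and $n_\eve$ are (Theorem~\ref{thm:cap}). For example, if all $n_i=b$, where $b$ or $n-b$ divides $n$, then the capacity of every sufficiently large group is $b(n-n_\eve)/n$.
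\item We show that nonlinearity is essential for a single slot. If all $n_i=b\le n_\eve$, the rate of linear single-slot protocols tends to zero as $m$ grows, however long the packets are (Theorem~\ref{thm:linear}).
\end{itemize}
We do not close the gap for all networks that are not tiled. Even for tiled networks, we determine the coefficient of $\log q$ only up to an additive term independent of $\ell$.

The converse compares a random observation matrix with special ones that reveal the key. A comparison of this kind underlies the aligned image sets bound of Davoodi and Jafar \cite{DJ}, which needs fresh channel uncertainty for every symbol. Here one matrix acts on a whole packet. We therefore use the polynomial method from Dvir's solution of the finite field Kakeya problem \cite{Dv}, in the form with multiplicities due to Dvir, Kopparty, Saraf and Sudan \cite{DKSS}.

The scheme adapts asymptotic and real interference alignment \cite{CJ,MOMK} to a single finite field. Its closest antecedent is Khisti's alignment of artificial noise for compound wiretap channels \cite{Kh}. Sun \cite{Sun} used linear alignment for groupcast with generic subspaces as keys.

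In \S\ref{sec:setup} we describe the model and collect the tools. The upper bound is proved in \S\ref{sec:upper}. The scheme, the capacity theorem and the bound on linear protocols are in \S\ref{sec:scheme}.

\section{Notation and Setup}\label{sec:setup}

\subsection{Notation}
Logarithms are to base $2$, $[a:b]=\{a,\dots,b\}$, and $x^+=\max[x,0]$. For a matrix $X$, we write $X_S$ for its rows indexed by $S$. Operations on sequences of matrices act slot by slot. Sums of subsets of $\Fq$ are sumsets. ``With high probability'' (w.h.p.) means with probability $1-O(1/q)$, the other parameters being fixed. A uniformly random matrix fails to have full rank with probability at most $1/(q-1)$, and we often use $\log q\le q-1$.

\subsection{Preliminaries}
We use four known facts.

(F1) \emph{Multiplicities} \cite{DKSS}. A polynomial has multiplicity at least $\mu$ at a point if its Hasse derivatives of order less than $\mu$ vanish there. A derivative of order $\nu$ lowers the multiplicity by at most $\nu$, and restriction to a line does not lower it. The average multiplicity of a nonzero polynomial $P$ over $\Fq^h$ is at most $(\deg P)/q$.

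(F2) \emph{Entropy of sums} \cite{KV}. For independent $A,B,C$ in a finite abelian group,
\[
H(A+B+C)+H(A)\le H(A+B)+H(A+C).
\]

(F3) \emph{Ruzsa's triangle inequality} \cite{TV}. Nonempty finite subsets of an abelian group that are closed under negation satisfy $|A||B+C|\le|A+B||A+C|$.

(F4) \emph{Symbolic powers} \cite{HH}. Let $\mathfrak p_1,\dots,\mathfrak p_m$ be the ideals of lines through the origin in $\Fq[x_1,\dots,x_v]$, and let $\mathfrak a=\bigcap_i\mathfrak p_i$. Then $\bigcap_i\mathfrak p_i^{vk}\subseteq\mathfrak a^k$ for all $k\ge1$.

\subsection{Problem Statement}
The model is that of \cite{JF}. In slot $t\in[1:N]$ Alice sends $X[t]\in\Fq^{n\times\ell}$. Terminal $i\in[1:m]$ and Eve receive
\[
Y_i[t]=F_i[t]X[t],\qquad Z[t]=F_\eve[t]X[t].
\]
The matrices $F_i[t]\in\Fq^{n_i\times n}$ and $F_\eve[t]\in\Fq^{n_\eve\times n}$ are independent and uniform, and no node is told their values. Every trusted node has private randomness. Unlimited public discussion is allowed before, between and after the slots, and Alice's inputs may depend on it. The whole transcript is denoted by $\Phi$.

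At the end Alice outputs $K\in\Kca$ and terminal $i$ outputs $K_i\in\Kca$. We speak of an \emph{$(N,\epsilon)$-protocol} if all outputs agree with probability at least $1-\epsilon$ and
\[
H(K|\Phi,Z)\ge\log|\Kca|-\epsilon .
\]
The key capacity $C_s$ is the supremum of the rates $R$ such that, for every $\epsilon>0$, there are $(N,\epsilon)$-protocols with arbitrarily large $N$ and $\log|\Kca|\ge NR$.

We assume $m\ge2$, $\ell>n$, $n_\eve<n$ and
\[
1\le n_1\le\dots\le n_m<n .
\]
Further terminals with $n_i\ge n$ would affect neither of our bounds. Put
\[
d=n-n_\eve,\qquad c_r=\big(n_1+\dots+n_r-(r-1)n\big)^+ .
\]
W.h.p., $d$ is the number of dimensions that Eve misses, and $c_r$ is the number common to the $r$ weakest terminals. Define
\begin{equation}\label{eq:kappa}
\kappa^*=\min\left[\min_{r:\,n_1+\dots+n_r\le n}\frac dr,\ \min_{r}\frac{c_r+(r-1)d}{r}\right],
\end{equation}
where $r$ ranges over $[1:m]$. The two terms with $r=1$ give \eqref{eq:pair}. Since $c_r=0$ for $r\ge n$, the minimum is attained at some $r\le n$.

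\begin{definition}\label{def:tiled}
If $n_1+n_2\le n$, let $e_i=n_i$ for all $i$. Otherwise let $e_i=n-n_i$ for all $i$. Let $j\le m$ be the largest index with $e_1+\dots+e_j\le n$, and note that $j\ge2$. The network is \emph{tiled} if $j=m$ or $e_1+\dots+e_j=n$.
\end{definition}

\section{Upper Bound}\label{sec:upper}

\subsection{Entropy Along a Line}
The next lemma is an entropy form of the Kakeya bound of \cite{DKSS}. We derive it by their method, combined with random translations as in \cite{EOT}.

\begin{lemma}\label{lem:line}
Any jointly distributed $A,B\in\Fq^h$ satisfy
\[
H(A)\le\frac1{q-1}\sum_{s\ne0}H(A+sB)+h .
\]
\end{lemma}

\begin{proof}
We first prove a statement about sets. Let $T_s\subseteq\Fq^v$ for $s\ne0$. Suppose that for every $a\in\Fq^v$ there is $b$ with $a+sb\in T_s$ for all $s\neq0$. We claim that
\begin{equation}\label{eq:sets}
\frac1{q-1}\sum_{s\ne0}\log|T_s|\ge v\log q-v-\log q .
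\end{equation}

Put $x_s=|T_s|^{1/v}\ge1$ and $\lambda=q^{1/v}$. For a large integer $\Delta$, put $\mu_s=\lfloor\Delta/(\lambda x_s)\rfloor$. Polynomials $P(s,z)$ in $v+1$ variables of degree at most $\Delta$ form a space of dimension $(1+o(1))\Delta^{v+1}/(v+1)!$. Requiring multiplicity at least $\mu_s$ on $\{s\}\times T_s$, for all $s\ne0$, imposes at most
\[
(1+o(1))\frac{\Delta^{v+1}}{(v+1)!}\sum_{s\ne0}\frac1{\lambda^{v+1}x_s}
\]
linear conditions. The last sum is less than $1$, so a nonzero solution $P$ exists. Dividing by a power of the variable $s$ preserves these multiplicities, so we may assume $P(0,z)\not\equiv0$.

By (F1), $P(0,\cdot)$ has multiplicity $\nu\le\Delta/q$ at some point $a$. Take a Hasse derivative $P'$ of $P$, of order $\nu$ in $z$, with $P'(0,a)\ne0$. With $b$ as in the hypothesis, $P'(s,a+sb)$ is a nonzero polynomial in $s$ of degree at most $\Delta-\nu$. It has multiplicity at least $\mu_s-\nu$ at each $s\ne0$. Hence
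\[
\sum_{s\ne0}\mu_s\le\Delta+(q-2)\nu\le2\Delta(q-1)/q .
\]
Letting $\Delta\to\infty$ shows that the average of $1/x_s$ is at most $2\lambda/q$. Jensen's inequality gives \eqref{eq:sets}.

Now write $H_s=H(A+sB)$ and fix $\delta>0$. Take $R$ independent copies of $(A,B)$, so that $v=hR$. For $s\in\Fq$, let $T'_s$ be the weakly $\delta$-typical set of $A+sB$. Then $|T'_s|\le2^{R(H_s+\delta)}$. Let $\mathcal A$ be the set of $a$ for which some $b$ has $a+sb\in T'_s$ for all $s\in\Fq$. For large $R$ the set $\mathcal A\subseteq T'_0$ has probability at least $1/2$, so $|\mathcal A|\ge2^{R(H_0-\delta)-1}$.

By a union bound over random translations, there is a set $\Theta$ of size $O(Rq^v/|\mathcal A|)$ with $\mathcal A+\Theta=\Fq^v$. The sets $T_s=T'_s+\Theta$ satisfy the hypothesis of \eqref{eq:sets}, which yields
\[
R(H_0-\delta)\le\frac R{q-1}\sum_{s\ne0}(H_s+\delta)+hR+O(\log R).
\]
Divide by $R$, let $R\to\infty$, and then let $\delta\to0$.
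\end{proof}

\subsection{Upper Bound for Coordinate Observations}
In this subsection $X\in(\Fq^{n\times\ell})^N$, $K$ and $U$ have an arbitrary joint distribution, and $h=Nn\ell$. Let $D\in(\Fq^{n\times d})^N$ and $W\in(\Fq^{d\times\ell})^N$ be uniform, independent of each other and of $(X,K,U)$.

The variable $X+DW$ will stand for Eve's observation, since it hides $d$ random directions in each slot. We regard it as the output of a channel with input $W$ and noise $X$, and we track the information it carries about $W$. Put
\[
k=H(K|X+DW,D,U).
\]

\begin{lemma}\label{lem:step}
Let $S\subseteq[1:n]$, and let $D^\circ$ be obtained from $D$ by setting a fixed set of rows to zero. Put $V=(X+DW)_S$ and $V^\circ=(X+D^\circ W)_S$. If $H(K|V^\circ,D,U)\le\eta$, then
\[
I(W;V|D,K,U)-I(W;V^\circ|D,K,U)\ge k-\eta-h .
\]
\end{lemma}

\begin{proof}
For each value of $(D,U)$, apply Lemma~\ref{lem:line} with $A=V^\circ$ and $B=((D-D^\circ)W)_S$. For $s\ne0$, the matrix sequence $D^\circ+s(D-D^\circ)$ has the law of $D$. Averaging therefore gives
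\[
H(V^\circ|D,U)\le H(V|D,U)+h .
\]
Subtracting $H(X_S|U)$ from both sides, we get
\begin{equation}\label{eq:semi}
I(W;V^\circ|D,U)\le I(W;V|D,U)+h .
\end{equation}
Since $W$ is independent of $(D,X,K,U)$, the chain rule gives
\begin{align*}
I(W;V|D,K,U)={}&I(W;V|D,U)+H(K|V,D,U)\\
&-H(K|X_S,U).
\end{align*}
The same identity holds for $V^\circ$. Subtract the two identities, and use \eqref{eq:semi} and $H(K|V,D,U)\ge k$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $I_1,\dots,I_r\subseteq[1:n]$ be disjoint, and let $c=n-\sum_i|I_i|$.

(a) If $H(K|X_{I_i},U)\le\eta$ for all $i$, then
\[
k-\eta-h\le\frac dr\,N\ell\log q .
\]

(b) If $H(K|X_{[1:n]\setminus I_i},U)\le\eta$ for all $i$, then
\[
k-\eta-h\le\frac{c+(r-1)d}{r}\,N\ell\log q .
\]
\end{lemma}

\begin{proof}
(a) Let $S_i=[1:n]\setminus(I_1\cup\dots\cup I_i)$ and
\[
a_i=I\big(W;(X+DW)_{S_i}\big|D,K,U\big).
\]
Apply Lemma~\ref{lem:step} with $S=S_{i-1}$, setting the rows $I_i$ of $D$ to zero. Then $V^\circ$ consists of $X_{I_i}$ and $(X+DW)_{S_i}$. The first part gives the hypothesis of the lemma, and the second gives $I(W;V^\circ|D,K,U)\ge a_i$. Hence $a_{i-1}-a_i\ge k-\eta-h$. Sum over $i$, and use $a_r\ge0$ and $a_0\le H(W)=dN\ell\log q$.

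(b) Let $I_0$ be the set of the remaining $c$ rows. For $i\in[0:r]$, let $D^{(i)}$ agree with $D$ on $I_i$ and vanish elsewhere. Put
\begin{align*}
a&=I(W;X+DW|D,K,U),\\
a^{(i)}&=I(W;X+D^{(i)}W|D,K,U).
\end{align*}
Each of these is the conditional entropy of the displayed sum minus $H(X|K,U)$.

Condition on $(D,K,U)$, and let $W_0,\dots,W_r$ be fresh independent copies of $W$. Since $D=\sum_iD^{(i)}$, the variable $X+DW+\sum_iD^{(i)}W_i$ has the same law as $X+\sum_iD^{(i)}W_i$. So the latter has entropy at least that of $X+DW$. Repeated use of (F2) now gives $a\le\sum_{i=0}^ra^{(i)}$.

Clearly $a^{(0)}\le cN\ell\log q$. For $i\ge1$, the variable $X+D^{(i)}W$ contains all rows of $X$ outside $I_i$, so Lemma~\ref{lem:step} gives $a^{(i)}\le a-(k-\eta-h)$. Thus
\[
r(k-\eta-h)\le(r-1)a+cN\ell\log q ,
\]
and $a\le dN\ell\log q$ finishes the proof.
\end{proof}

\begin{remark}
In part (a), exposing the rows of one terminal reveals the key, and discarding those rows hides it again. This is why the same key can be charged $r$ times against $H(W)$.
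\end{remark}

\subsection{Upper Bound for the Non-coherent Channel}

\begin{theorem}\label{thm:upper}
For every $q$, every $(N,\epsilon)$-protocol satisfies
\[
(1-\epsilon)\log|\Kca|\le N\big[(\kappa^*\ell+n^3)\log q+3n\ell\big]+1+\epsilon .
\]
In particular, $C_s\le(\kappa^*\ell+n^3)\log q+3n\ell$.
\end{theorem}

\begin{proof}
Choose a term of \eqref{eq:kappa} that attains the minimum, with index $r\le n$. Put $h=Nn\ell$ and $\eta=1+\epsilon\log|\Kca|$.

\emph{Decoding.} For a fixed transcript and a fixed value of $Y_i$, the joint probability of all variables has just one factor that involves the private randomness of terminal $i$. That factor is its prior probability times the indicator that it produces the terminal's messages, and it involves no other variable. Hence $K\leftrightarrow(Y_i,\Phi)\leftrightarrow K_i$ is a Markov chain. Fano's inequality gives $H(K|Y_i,\Phi)\le\eta$.

\emph{Change of basis.} Suppose first that the chosen term is $d/r$. Fix disjoint sets $I_i$ with $|I_i|=n_i$. Call slot $t$ good if the rows of $F_1[t],\dots,F_r[t]$ are linearly independent. There is then an invertible $Q[t]$ such that $F_i[t]Q[t]$ selects the rows $I_i$, for each $i\le r$.

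For a term of the second kind, fix disjoint sets with $|I_i|\le n-n_i$ and $\sum_i|I_i|=n-c_r$. Call slot $t$ good if some invertible $Q[t]$ has its columns indexed by $I_i$ in $\ker F_i[t]$, for each $i\le r$.

In both cases a slot is bad with probability at most $1/(q-1)$. To see this in the second case, choose a random subspace of dimension $|I_i|$ inside each kernel. These subspaces are independent and uniform. Their sum is direct with probability at least that of $n-c_r$ uniform vectors being linearly independent.

Choose $Q[t]$ as a function of $F_1[t],\dots,F_r[t]$, equal to the identity in bad slots. Let $U$ consist of $\Phi$, the matrices $F_1,\dots,F_r$, and the inputs $X[t]$ of the bad slots. Put $\tilde X=Q^{-1}X$ and $E=F_\eve Q$, so that $Z=E\tilde X$.

For $i\le r$, the observation $Y_i$ is a function of $(U,\tilde X_{I_i})$ in the first case, and of $(U,\tilde X_{[1:n]\setminus I_i})$ in the second. So $(\tilde X,K,U)$ satisfies the corresponding hypothesis of Lemma~\ref{lem:core}. Because Eve is passive, $E$ is uniform and independent of $(\tilde X,K,U)$.

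\emph{Secrecy.} The matrices $F_1,\dots,F_r,F_\eve$ have at most $n^3$ entries per slot. Given these matrices, the inputs of the bad slots have entropy at most $h\log q/(q-1)\le h$. Therefore
\[
H(K|Z,E,U)\ge\log|\Kca|-\epsilon-Nn^3\log q-h .
\]

When $E[t]$ and $D[t]$ have full rank, the kernel of the first and the column space of the second are both uniform $d$-dimensional subspaces. We can thus couple $D$ with $E$, independently of $(\tilde X,K,U)$, so that these two spaces differ with probability at most $1/(q-1)$ in each slot. Let $\mathcal B$ be the set of slots where they differ.

For $t\notin\mathcal B$, the matrix $\tilde X[t]+D[t]W[t]$ is a uniformly random solution $x$ of $E[t]x=Z[t]$. Hence $\tilde X+DW$ can be simulated from $D$, $E$, $Z$ and $(\tilde X[t])_{t\in\mathcal B}$. The last of these has conditional entropy at most $h$. It follows that
\[
H(K|\tilde X+DW,D,U)\ge\log|\Kca|-\epsilon-Nn^3\log q-2h .
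\]
By Lemma~\ref{lem:core}, the left side is at most $\kappa^*N\ell\log q+\eta+h$. Rearranging proves the theorem.
\end{proof}

\begin{remark}
The theorem also holds for a \emph{static} network, whose matrices are drawn once and reused in every slot. The proof is the same, with all $D[t]$ equal.
\end{remark}

\section{Asymptotic Achievability Scheme}\label{sec:scheme}

Alice will derive the key from a noisy version of her packets. The noise must occupy a small set after multiplication by any legitimate matrix, and it must become nearly uniform after multiplication by Eve's matrix. We build its support from monomials in the legitimate coefficients, as in \cite{CJ,MOMK}. The following version needs no independence of the monomials and works in every characteristic.

\begin{lemma}\label{lem:align}
Fix $\gamma$ and $n$. There is $\epsilon_q\to0$, as $q\to\infty$, with the following property. For any $g_1,\dots,g_\gamma\in\Fq\setminus\{0\}$ there are sets $A_\theta,B_\theta\subseteq\Fq$, $\theta\in[0,1]$, such that $A_\theta$ increases with $\theta$,
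\[
|A_\theta|\ge q^\theta,\qquad|B_\theta|\le q^{\theta+\epsilon_q},
\]
and $f_1A_\theta+\dots+f_nA_\theta\subseteq B_\theta$ for all $f_1,\dots,f_n\in\{0,g_1,\dots,g_\gamma\}$.
\end{lemma}

\begin{proof}
Let $p$ be the characteristic, and let $r$ be least with $3^r\ge p$. Take the elements $u$ of an $\mathbb F_p$-basis of $\Fq$ in turn, and list $u,3u,\dots,3^{r-1}u$ for each. Call the whole list $x_1,x_2,\dots$, and put
\[
\Omega_t=\sum_{i\le t}\{-x_i,0,x_i\}.
\]
These sets increase from $\{0\}$ to $\Fq$. Each is a subgroup plus a symmetric arithmetic progression. So both $\Omega_{t+1}$ and $\Omega_t+\Omega_t$ are covered by three translates of $\Omega_t$.

Fix $J\ge1$ and put $C=3^{(J+1)^\gamma}$. For a box $\Lambda\subseteq[0:J]^\gamma$, let
\[
A(\Lambda,t)=\sum_{a\in\Lambda}g_1^{a_1}\cdots g_\gamma^{a_\gamma}\,\Omega_t .
\]
This set is symmetric and contains $0$. Both $A(\Lambda,t+1)$ and $A(\Lambda,t)+A(\Lambda,t)$ are covered by $C$ of its translates.

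We claim that extending one side of the box from $[0:J-1]$ to $[0:J]$ multiplies $|A(\Lambda,t)|$ by at most $Cq^{1/J}$. Let $g$ be the generator of that side, and let $\Sigma$ be the sumset over the other sides. Put
\[
G_i=\Sigma+g\Sigma+\dots+g^{i-1}\Sigma,\qquad G_0=\{0\}.
\]
Since $|G_J|\le q$, some $i<J$ has $|G_{i+1}|\le q^{1/J}|G_i|$. Apply (F3) to the sets $g^{J-i}G_i$, $G_J$ and $g^J\Sigma$. The first is contained in the second, so
\[
|G_i|\,|G_{J+1}|\le|G_J+G_J|\,|G_{i+1}|\le C|G_J|\,|G_{i+1}| .
\]
This proves the claim.

Let $A_\theta=A([0:J-1]^\gamma,t)$, where $t$ is least such that this set has size at least $q^\theta$. Then $|A_\theta|\le Cq^\theta$. The set $A([0:J]^\gamma,t)$ contains $0$ and every $g_iA_\theta$. Let $B_\theta$ be its $n$-fold sumset. Using the claim $\gamma$ times, we get
\[
|B_\theta|\le C^{n-1}(Cq^{1/J})^\gamma\,Cq^\theta .
\]
The choice $J=\lfloor(\log q)^{1/(\gamma+1)}\rfloor$ gives $\epsilon_q=O((\log q)^{-1/(\gamma+1)})$.
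\end{proof}

For an invertible $n\times n$ matrix $Q$, let $P_i(Q)$ be the set of positions that occur as the last nonzero position of a vector in the row space of $F_iQ$. Its size is the rank of $F_i$. We say that $(F_1,\dots,F_m)$ \emph{supports} $\kappa$ if there are $Q$ and weights $1\ge\beta_1\ge\dots\ge\beta_n\ge0$ with
\begin{equation}\label{eq:support}
\sum_{s=1}^n\beta_s\le d,\qquad\sum_{s\in P_i(Q)}\beta_s\ge\kappa\quad\text{for all }i .
\end{equation}

\begin{theorem}\label{thm:scheme}
Suppose that $(F_1,\dots,F_m)$ supports $\kappa>0$ w.h.p. Then, as $q\to\infty$ with the other parameters fixed, there are $(1,o(1))$-protocols with
\[
\log|\Kca|\ge\big(\kappa(\ell-n)-o(1)\big)\log q .
\]
The same lower bound holds for $C_s$.
\end{theorem}

\begin{proof}
Put $L=\ell-n$. Fix $\delta>0$ with $(1-\delta)\kappa>\delta$, and let $|\Kca|=\lfloor q^{L((1-\delta)\kappa-\delta)}\rfloor$.

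\emph{Protocol.} As in \cite{JF}, Alice sends $[\,I\ \ M\,]$ with $M\in\Fq^{n\times L}$ uniform, and the terminals publish the matrices $F_i$. If these do not support $\kappa$, all nodes output a constant. This costs $O(\log q/q)$ in the secrecy condition. Otherwise we condition on the $F_i$ and fix $Q$ and $\beta$ as in \eqref{eq:support}.

For each $i$, choose a basis $\{f_{i,s}:s\in P_i(Q)\}$ of the row space of $F_iQ$, where the last nonzero entry of $f_{i,s}$ is at position $s$. Apply Lemma~\ref{lem:align} to the nonzero entries of all these vectors, padded with ones to a list of length $\gamma=mn^2$. Put $\theta_s=1-(1-\delta)\beta_s$. These numbers are nondecreasing, and their sum is at least $n_\eve+\delta d$.

Alice privately draws a matrix $\Xi\in\Fq^{n\times L}$ with independent entries, those of row $s$ being uniform on $A_{\theta_s}$. She computes
\[
T=Q^{-1}M+\Xi .
\]
Then $T$ is uniform and independent of $\Xi$. She publishes a uniformly random ordering of $\Fq^{n\times L}$, cut into consecutive bins of size $|\Kca|$, of which the last may be incomplete. She also publishes the index of the bin containing $T$. The key is the position of $T$ in its bin.

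\emph{Agreement.} Terminal $i$ knows $f_{i,s}Q^{-1}M$ for each $s\in P_i(Q)$. This row differs from $f_{i,s}T$ by $f_{i,s}\Xi$. Only the first $s$ rows of $\Xi$ contribute, and their entries lie in $A_{\theta_s}$. So the entries of $f_{i,s}\Xi$ lie in $B_{\theta_s}$. The terminal can thus confine $T$ to a list of size
\[
q^{L(n-|P_i(Q)|)}\prod_{s\in P_i(Q)}|B_{\theta_s}|^L\le q^{L(n-(1-\delta)\kappa+n\epsilon_q)} .
\]
Each other member of the list shares the bin of $T$ with probability at most $|\Kca|q^{-nL}$. Hence all terminals recover $T$, except with probability at most $mq^{-L(\delta-n\epsilon_q)}$, which tends to zero.

\emph{Secrecy.} Put $E=F_\eve Q$. Eve's observation is equivalent to $(E,\,ET-E\Xi)$, and $E$, $T$, $\Xi$ are independent. Let $\xi,\xi'$ be independent copies of a column of $\Xi$. Since $E$ is uniform,
\[
\Pr[E\xi=E\xi']\le q^{-\sum_s\theta_s}+q^{-n_\eve}\le q^{-n_\eve}(1+q^{-\delta d}).
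\]
Shannon entropy is at least collision entropy, so Jensen's inequality gives
\[
H(E\xi|E)\ge n_\eve\log q-\log(1+q^{-\delta d}).
\]
The columns of $E\Xi$ are independent given $E$. Therefore
\begin{align*}
I(T;Z)&\le n_\eve L\log q-H(E\Xi|E)\\
&\le L\log(1+q^{-\delta d})\to0 .
\end{align*}
Given the transcript alone, the key is uniform unless $T$ lies in an incomplete bin, which has probability at most $q^{-\delta L}$. Conditioning also on $Z$ lowers its entropy by at most $I(T;Z)$. Letting $\delta\to0$ slowly proves the first assertion.

For $C_s$, repeat the protocol independently, and apply Slepian--Wolf binning and privacy amplification to the resulting keys \cite[Ch.~17]{CK}. This achieves the rate $H(K|\Phi,Z)-\max_iH(K|K_i)$, which is $(1-o(1))\log|\Kca|$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:cap}
Let $\alpha=1$ if the network is tiled, and let $\alpha=j/(j+1)\ge2/3$ otherwise, with $j$ as in Definition~\ref{def:tiled}. As $q\to\infty$ with the other parameters fixed,
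\[
\alpha\kappa^*(\ell-n)-o(1)\le\frac{C_s}{\log q}\le\kappa^*\ell+n^3+o(1).
\]
The lower bound is attained with a single use of the network.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:scheme}, it suffices to show that $\alpha\kappa^*$ is supported w.h.p. We may assume that all $F_i$ have full rank. Put $c=n-(e_1+\dots+e_j)$.

\emph{Case 1: $n_1+n_2\le n$.} W.h.p. the rows of $F_1,\dots,F_j$ are independent. Choose $Q$ so that $F_1Q,\dots,F_jQ$ select consecutive blocks of coordinates, leaving the last $c$ coordinates over. Put $\tau=j$ if $j=m$, and $\tau=j+c/n_{j+1}$ otherwise. Let $\kappa=\min[n_1,d/\tau]$.

Give weight $\kappa/n_i$ to each coordinate of block $i$. Give the last $c$ coordinates weight $\kappa/n_{j+1}$, or weight $0$ if $j=m$. The weights are nonincreasing, at most $1$, and sum to $\kappa\tau\le d$.

A terminal $i\le j$ collects weight $\kappa$ from its block. A terminal $i>j$ has $n_i\ge n_{j+1}$ positions, each of weight at least $\kappa/n_{j+1}$. So $\kappa$ is supported. Now $\kappa^*\le\min[n_1,d/j]$, while $\tau=j$ for a tiled network and $\tau<j+1$ in general. Hence $\kappa\ge\alpha\kappa^*$.

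\emph{Case 2: $n_1+n_2>n$.} Here $e_1\ge\dots\ge e_m$, and w.h.p. the kernels of $F_1,\dots,F_j$ form a direct sum. Order the coordinates as $c$ spare ones, followed by blocks $j,j-1,\dots,1$. Choose $Q$ so that its columns in block $i$ span $\ker F_i$. For $i\le j$, the set $P_i(Q)$ is then the complement of block $i$.

If $j=m$ and $d\le c$, put weight $1$ on the first $d$ coordinates and $0$ elsewhere. This supports $d\ge\kappa^*$.

Otherwise, for $\lambda\in[0,e_1]$, give each coordinate of block $i$ the weight $\min[1,\lambda/e_i]$. Give the spare coordinates weight $\min[1,\lambda/e_{j+1}]$, or weight $1$ if $j=m$. These weights are nonincreasing. Their sum is continuous in $\lambda$, is less than $d$ at $\lambda=0$, and equals $n$ at $\lambda=e_1$. Choose $\lambda$ so that the sum is $d$.

A terminal $i\le j$ misses weight at most $\lambda$. A terminal $i>j$ misses $e_i\le e_{j+1}$ positions, each of weight at most $\lambda/e_{j+1}$. So $d-\lambda$ is supported.

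Suppose that all spare coordinates have weight $1$, which is true in particular for a tiled network. Let $r\ge1$ count the indices $i\le j$ with $e_i\ge\lambda$. Then $d=r\lambda+c_r$, and so
\[
d-\lambda=\frac{c_r+(r-1)d}{r}\ge\kappa^* .
\]
In the remaining situation $j<m$ and $\lambda<e_{j+1}$, so $d\ge j\lambda$. Also $c_{j+1}=0$, so $\kappa^*\le dj/(j+1)$. Since $j\ge2$,
\[
d-\lambda\ge d(1-1/j)\ge(1-1/j^2)\kappa^*\ge\tfrac{j}{j+1}\kappa^* .\qedhere
\]
\end{proof}

\begin{remark}
The error $\epsilon_q$ of Lemma~\ref{lem:align} decays very slowly when $m$ is large. We make no claim that the scheme is efficient at practical field sizes.
\end{remark}

\subsection{Special Case: Terminals of Equal Strength}

\begin{corollary}\label{cor:equal}
Let all $n_i=b$, and suppose that $e=\min[b,n-b]$ divides $n$. Put $j=\min[m,n/e]$. Then Theorem~\ref{thm:cap} holds with $\alpha=1$ and
\[
\kappa^*=\begin{cases}\min[\,b,\ d/j\,]&\text{if }b\le n/2,\\ \min[\,d,\ b-n_\eve+n_\eve/j\,]&\text{if }b>n/2.\end{cases}
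\]
In both cases $\kappa^*=b(n-n_\eve)/n$ for all $m\ge n/e$.
\end{corollary}

\begin{proof}
The network is tiled. If $b\le n/2$, then $c_1=b$ and $c_r=0$ for $r\ge2$, which gives the first formula. If $b>n/2$, the first minimum in \eqref{eq:kappa} is $d$. The term of index $r$ in the second equals $b-n_\eve+n_\eve/r$ for $r\le n/e$, and it increases afterwards.
\end{proof}

Thus, to leading order, terminals beyond the first $n/e$ can be added at no cost.

\begin{example}
The two networks plotted in \cite{JF} have $n=60$, $m=2$, and $b=15$ or $b=45$. The corollary gives $\kappa^*=\min[15,d/2]$ and $\kappa^*=\min[d,(d+30)/2]$, respectively. These are the rates of the scheme in \cite{JF}, so to leading order the gaps in those plots are due to the upper bound. For every $m\ge4$ the values are $d/4$ and $3d/4$.

For $b=d=1$ and $m\ge n$, we have $\kappa^*=1/n$, whereas \eqref{eq:pair} gives $1$. An example that our bounds leave open is $n=5$, $b=2$, $d=1$ with $m$ large. There the proof of Theorem~\ref{thm:cap} gives $2/5$, and $\kappa^*=1/2$.
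\end{example}

\subsection{Special Case: Linear Single-Slot Protocols}
In a \emph{linear single-slot protocol}, Alice sends $[\,I\ \ M\,]$ with $M$ uniform, and the $F_i$ are published. The remaining transcript $\Phi$ and the key $K$ are $\Fq$-linear functions of $M$ and of a uniform vector of private randomness. Their coefficients may depend arbitrarily on $F_1,\dots,F_m$. For each $i$, the key must be determined by $(\Phi,F_iM)$. Repeated use of a static network amounts to increasing $\ell$.

\begin{theorem}\label{thm:linear}
Let all $n_i=b\le n_\eve$, and put $a=\lfloor m^{1/(bn)}\rfloor$. With probability at least $1-ma/q$, the matrices $F_1,\dots,F_m$ are such that, for every $\ell$, every linear single-slot protocol satisfies
\[
H(K|\Phi,Z)\le\Big(\frac{b^2n}{a}+\frac bq\Big)(\ell-n)\log q
\]
conditionally on these matrices.
\end{theorem}

\begin{proof}
Put $v=bn$ and $L=\ell-n$, and regard the $F_i$ as independent uniform points of $\Fq^v$. The forms of degree $a-1$ make up a space of dimension at most $a^v\le m$. As long as a nonzero form vanishes at the previous points, the next point lowers the dimension of the space of such forms, except with probability at most $(a-1)/q$. So with probability at least $1-ma/q$, all $F_i$ are nonzero and no nonzero form of degree less than $a$ vanishes at all of them. Fix such matrices.

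Fix also the first $n_\eve-b$ rows $R$ of $F_\eve$, and call the last $b$ rows $B$. Let $\rho(B)$ and $\rho_K(B)$ be the ranks of the linear maps that produce $(\Phi,RM,BM)$ and $(K,\Phi,RM,BM)$. Each of the two matrices has $bL$ rows that are linear in $B$, and its other rows are constant. Its minors are therefore forms in $B$ of degree at most $bL$.

Let $\rho^*$ and $\rho_K^*$ be the ranks when the entries of $B$ are indeterminates, and put $k=\rho_K^*-\rho^*$. If a square polynomial matrix has corank $\mu$ at a point, its determinant has multiplicity at least $\mu$ there. Apply this and (F1) to a nonzero minor of size $\rho^*$ of the first matrix. We get $\mathbb E\rho(B)\ge\rho^*-bL/q$. Hence, given $R$,
\[
\frac{H(K|\Phi,Z)}{\log q}=\mathbb E[\rho_K(B)-\rho(B)]\le k+\frac{bL}q .
\]

Terminal $i$ can decode, so $\rho_K(F_i)=\rho(F_i)\le\rho^*$. A nonzero minor $P$ of size $\rho_K^*$ of the second matrix thus has multiplicity at least $k$ at every $F_i$. Being homogeneous, $P$ lies in $\mathfrak p_i^k$, where $\mathfrak p_i$ is the ideal of the line spanned by $F_i$. If $k\ge1$, then (F4) gives $P^v\in\mathfrak a^k$. The ideal $\mathfrak a$ is generated by forms of degree at least $a$, so $ka\le v\deg P\le vbL$. Thus $k\le b^2nL/a$. Averaging over $R$ completes the proof.
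\end{proof}

\begin{example}
Let $n=2$ and $b=n_\eve=1$. In the last proof $P$ is then a binary form of degree at most $L$. W.h.p. the $F_i$ span $m$ distinct lines, so $k\le L/m$. Linear single-slot protocols therefore have rate at most $1/m+1/q$. By Corollary~\ref{cor:equal}, the capacity is $1/2$ to leading order for every $m\ge2$, and the nonlinear scheme attains it in one slot.
\end{example}

\begin{thebibliography}{99}
\bibitem{CY} N.~Cai and R.~W.~Yeung, ``Secure network coding,'' in \emph{Proc. IEEE ISIT}, 2002.
\bibitem{Ma} U.~M.~Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
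\bibitem{JF} M.~Jafari Siavoshani and C.~Fragouli, ``Multi-terminal secrecy in a linear non-coherent packetized networks,'' arXiv:1206.3133, 2012.
\bibitem{JMFD} M.~Jafari Siavoshani, S.~Mishra, C.~Fragouli, and S.~N.~Diggavi, ``Group secret key agreement over state-dependent wireless broadcast channels,'' arXiv:1604.02380, 2016.
\bibitem{VCKZ} P.~K.~Vippathalla, C.~Chan, N.~Kashyap, and Q.~Zhou, ``Wiretap secret key agreement via secure omniscience,'' arXiv:2112.00394, 2021.
\bibitem{DJ} A.~G.~Davoodi and S.~A.~Jafar, ``Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT,'' arXiv:1403.1541, 2014.
\bibitem{Dv} Z.~Dvir, ``On the size of Kakeya sets in finite fields,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.
\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol.~42, 2013.
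\bibitem{CJ} V.~R.~Cadambe and S.~A.~Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{MOMK} A.~S.~Motahari, S.~Oveis-Gharan, M.~A.~Maddah-Ali, and A.~K.~Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Kh} A.~Khisti, ``Interference alignment for the multiantenna compound wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{Sun} H.~Sun, ``Secure groupcast: Extra-entropic structure and linear feasibility,'' arXiv:2006.05944, 2020.
\bibitem{KV} V.~A.~Kaimanovich and A.~M.~Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, 1983.
\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge Univ. Press, 2006.
\bibitem{HH} M.~Hochster and C.~Huneke, ``Comparison of symbolic and ordinary powers of ideals,'' \emph{Invent. Math.}, vol.~147, 2002.
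\bibitem{EOT} J.~S.~Ellenberg, R.~Oberlin, and T.~Tao, ``The Kakeya set and maximal conjectures for algebraic varieties over finite fields,'' \emph{Mathematika}, vol.~56, 2010.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\end{thebibliography}

\end{document}
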